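# Sluice: Upper and Lower Bounds on the Update Cost of Hash-Addressed Sketches for Frequent Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

*Topkapi* finds frequent elements with a reducible summary whose update touches $O(\log\frac1\delta)$ cells, at addresses determined by the arriving key. We ask how few cells such a *hash-addressed* summary can touch on insertion-only streams. Assuming fully random hashing, we construct *Sluice*, a reducible summary that estimates all frequencies within $\epsilon$ times the stream length with probability $1-\delta$. With $S$ words, for any $S$ above a constant times $1/\epsilon+\log^8\frac1\delta$, its update cost is
$$O\left(1+\sqrt{\frac{\log(1/\delta)}{\log S}}+\log\frac{\log S}{\log(\epsilon S)}\right).$$
The square-root term is necessary for every hash-addressed summary with logarithmic-size words, provided $1/\epsilon\ge\log\frac1\delta$ and $\delta$ is at least inverse polynomial in the universe size $n$. Our main lower bound concerns the last term. It covers sketches made of independently hashed rows, with arbitrary cell encodings and update rules, in which a key's estimate is read from that key's cells. When $\log\log n\ll\log S\ll\log n$, such a sketch can have constant update cost at $\delta=1/2$ if and only if its memory is $(1/\epsilon)^{1+\Omega(1)}$.

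## 1 Introduction

Reporting the frequent elements of a large stream requires a summary that is small, cheap to update, and easy to combine across machines. Hash-based sketches have a further attraction: all the addresses used by an update are known as soon as the key arrives. The memory can then be fetched in one parallel round or laid out along a hardware pipeline.

Mandal, Jiang, Shrivastava and Sarkar [9] obtain all these properties with *Topkapi*. It places a one-counter copy of the *Frequent* algorithm (*FA*) [11] in each cell of a *Count-Min Sketch* (*CMS*) [5]. For error $\epsilon$ and failure probability $\delta$ per key, it uses $O(\log\frac1\delta)$ rows of $1/\epsilon$ cells. Its authors also report that four rows suffice in their experiments.

This leaves two questions. Is the logarithmic dependence on $\delta$ necessary? And could a better cell design make a constant number of rows sufficient for *all* keys at once, in $O(1/\epsilon)$ words? We show that the dependence on $\delta$ can be reduced to its square root and no further. For large universes and estimates read from a key's own cells, we show that the answer to the second question is no.

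**Our Contributions** Write $L=\log\frac1\delta$. 1) We present *Sluice*, which is reducible and accurate for all keys simultaneously. With fully random hashing and $S=\Theta(1/\epsilon+L^8)$ words, its update cost is $O(\sqrt{L/\log S}+\log\log\frac1\epsilon)$ for small $\epsilon$ (Theorem 1). 2) Adapting an argument of Larsen, Nelson and Nguyễn [7] to streams without deletions, we show that $\sqrt{L/\log S}$ is optimal when $1/\epsilon\ge L$ and $\delta\ge n^{-O(1)}$ (Theorem 2). 3) We prove a lower bound at constant failure probability for row sketches over large universes (Theorem 3). In linear space, and in the range of $\epsilon$ given in Section 5, it is $(\log\log\frac1\epsilon)^{1/2-o(1)}$. It rises to $(\log\log\frac1\epsilon)^{1-o(1)}$ for equal-width rows such as those of *Topkapi*. Cells may hold fingerprints, pieces of keys or any other encoding, and all updates may communicate through shared memory.

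## 2 Background

### 2.1 Notations

Keys come from $[n]$. The stream has length $N$, and key $x$ occurs $f_x$ times. Logarithms are binary. A key or a counter fits in $O(1)$ words. In the lower bounds, a word has $w\le\kappa\log n$ bits for a constant $\kappa\ge1$, and implied constants may depend on $\kappa$. All randomness is in a seed that is independent of the input. As in [7], storing and reading the seed is free.

A summary is **$(\epsilon,\delta)$-accurate** if, on every stream, with probability at least $1-\delta$, we have $|\hat f_x-f_x|\le\epsilon N$ for all $x$ simultaneously. The **$\phi$-heavy hitters** problem, for $\phi>\epsilon$, asks for a set containing every key with $f_x>\phi N$ and only keys with $f_x>(\phi-\epsilon)N$. An $(\epsilon/2,\delta)$-accurate summary solves it.

**Reducible Summary:** Two summaries can be merged into one of the same size that retains the guarantee for the combined input [1; 9]. We require this for every fixed schedule of updates and merges.

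**Hash-Addressed Summary:** An update with key $x$ accesses only a set of words determined by $x$ and the seed. The *update cost* $t$ is the largest size of such a set. Queries and merges are unrestricted. This is the non-adaptive model of [7].

**Row Sketch:** This is a hash-addressed summary organized in rows. Row $j$ has a fixed *width* of $b_j$ cells, each of $a_j\ge1$ words, so $t=\sum a_j$ and $S=\sum a_jb_j$. Key $x$ owns cell $h_j(x)$ of row $j$. The vectors $(h_j(x))_j$ are uniform on $\prod_j[b_j]$ and pairwise independent across keys. An update rewrites the cells of $x$ as an arbitrary function of their joint contents, $x$ and the seed. The estimate $\hat f_x$ is an arbitrary function of the same data. A row of width one is memory shared by all keys.

### 2.2 Exact Algorithms

Both terms of our bound have counterparts in exact hash tables. For static cuckoo hashing of $k$ keys, Yeo [16] proves that the optimal number of locations per key is $\Theta(1+\sqrt{L/\log k})$. For online placement of indivisible keys, $\log\log k$ phenomena are classical [3; 4; 14]. Those placement lower bounds do not cover encoded or shared representations. Cell-probe bounds for non-adaptive dictionaries are known in the static, worst-case setting [8].

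### 2.3 Approximate Algorithms

**Counter-based Algorithms:** *FA* is deterministic and reducible in $O(1/\epsilon)$ words [1; 11]. With a dictionary and linked lists, it supports fast updates [6]. Its addresses then depend on the memory contents, so it lies outside our model.

**Sketch-based Algorithms:** The estimators of *CMS*, *Topkapi* and the similar *MV-Sketch* [13] are row sketches. *Topkapi* with $l$ rows of width $b$ needs $l\ge L/\log b$ when $\phi<1/3$. To see this, insert $N/3$ copies of $x$ and then $2N/3$ copies of $y$. With probability $b^{-l}$ the keys collide in every row, and $x$ is lost.

The closest construction to ours is *ReliableSketch* [15]. It arranges voting cells in layers of geometrically decreasing width and error budget, and locks a cell whose budget is spent. Given $N$ in advance, it is accurate for all keys in $O(1/\epsilon+L)$ words. Its updates usually stop early, but they may reach $O(\log\log\frac1\epsilon)$ layers and an overflow table. We borrow its locking rule and geometric layers. Our additions are a second stage with the square-root dependence on $L$, an analysis for unknown $N$, and merging.

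The closest lower bounds are those of [7]. They include $\Omega(\sqrt{\log n/\log(eS/t)})$ for heavy hitters with $\delta=1/\mathrm{poly}(n)$. They use deletions, and they are constant when $\delta$ is constant.

## 3 Our Proposal: Sluice

### 3.1 Intuition

In *Topkapi*, every row processes every occurrence, and a key is lost when all its rows are unlucky. We connect the rows in series. A cell absorbs occurrences until its error budget is spent and then passes conflicting occurrences onward. A small *FA* summary, the *stash*, receives whatever passes all rows.

The first rows thin out the traffic until it is polynomially smaller than the memory. They are followed by $s$ sparsely loaded rows and a stash of size $s$. One unlucky key is now harmless. Failure requires about $s$ keys to be unlucky in each of $s$ rows, which has probability $S^{-\Omega(s^2)}$.

### 3.2 Sluice: Algorithm Descriptions

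The following parameters give error $5\epsilon N$. For error $\epsilon N$, use them with $\epsilon/5$.

Let $r\ge0$ be the least integer with $(3/2)^r\log(\epsilon S)\ge\frac16\log S$, and let $s=100+\lceil10\sqrt{L/\log S}\rceil$. The summary has these parts:

- *Thinning rows* $j=1,\dots,r$, with width $b_j=\lceil S/2^j\rceil$ and budget $\epsilon_j=\epsilon/2^j$.
- *Isolating rows* $j=r+1,\dots,r+s$, with $b_j=\lceil S/s\rceil$ and $\epsilon_j=\epsilon/s$.
- A stash of $s$ counters and a clock $\tau$.
- An *archive* of $k=\lceil1/\epsilon\rceil$ counters, which updates never access.

Each cell has fields `key`, `count` and `cancel`. All counters start at zero.

**Algorithm 1:** Update($x$)

```
τ ← τ + 1
for j = 1, ..., r+s:
    C ← cell h_j(x) of row j
    if C.count = 0 or C.key = x:
        C.key ← x;  C.count ← C.count + 1;  return
    if C.cancel + 1 ≤ ε_j·τ:
        C.count ← C.count − 1;  C.cancel ← C.cancel + 1;  return
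if x has a stash counter, or one is free:  increment that counter for x
else:  decrement all s stash counters and free those that reach 0
```

The estimate $\hat f_x$ is the sum of the counts stored under $x$. Heavy hitters are found by scanning the stored keys.

To **merge** two summaries, add all their stored counts by key. Subtract the $(k+1)$-st largest total, or zero if there is none, from every total, as in [1]. Put the positive remainders in the archive and reset everything else.

### 3.3 Sluice: Properties

The proof of the following theorem is in Section A of the *Supplementary Material*.

**Theorem 1.** *There is a constant $C$ with the following property. Let $0<\epsilon<1$, $0<\delta\le1/2$ and $S\ge C\max\{1/\epsilon,L^8\}$, and let the $h_j$ be independent, fully random functions. Then:*

1. *Sluice uses $O(S)$ words and is $(\epsilon,\delta)$-accurate, without knowing $N$. It never overestimates.*
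2. *It is reducible. The guarantee does not depend on the number of merges.*
3. *It is hash-addressed, with update cost $O\big(1+\sqrt{L/\log S}+\log\frac{\log S}{\log(\epsilon S)}\big)$. Until the first merge it is a row sketch.*

### 3.4 Practical Considerations

Updates use only comparisons and counter arithmetic besides hashing. Different machines need not share hash functions. However, the constant $C$ in our proof is very large, and we assume stronger hashing than *Topkapi* does. Our claims are asymptotic, and we report no experiments.

## 4 Lower Bounds

### 4.1 The Cost of Confidence

The first bound permits any query algorithm. Its proof, in Section B, uses the cell-sampling idea of [7].

**Theorem 2.** *Let $n$ be sufficiently large and $S\ge2$. A hash-addressed summary of $S$ words that solves $\phi$-heavy hitters with probability $1-\delta$ has*
$$t=\Omega\left(\min\left\{\frac1\phi,\ \sqrt{\frac{L}{\log S}},\ \frac{\log n}{\log S}\right\}\right).$$
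*If $\delta\ge n^{-O(1)}$, the last term can be omitted.*

### 4.2 The Cost of Small Memory

**Theorem 3.** *Let $n$ be sufficiently large, $\epsilon S\ge1$ and $n\ge S^{4t}$. Put*
$$\Lambda=\frac{\log S}{\log(\epsilon S\log n)}.$$
*An $(\epsilon,\frac12)$-accurate row sketch with $S$ words, update cost $t$ and $g$ distinct row widths satisfies*
$$g\,t\log(t+1)=\Omega(\log\Lambda).$$
*Thus, for large $\Lambda$, we have $t=\Omega(\sqrt{\log\Lambda/\log\log\Lambda})$. If $g=O(1)$, then $t=\Omega(\log\Lambda/\log\log\Lambda)$.*

The proof is in Section C. We imagine giving the sketch more keys than it has bits to remember, so that most keys receive wrong answers. Each answer depends on only a bounded tree of updates. The same trees occur by chance in a short, legitimate stream, where the sketch must repeat its mistakes. Comparing two systems with the same local views is an idea from distributed lower bounds [2].

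The obstacle is that narrow rows connect all updates. They can relay information, and they can store the rare keys that would otherwise be lost. We separate wide rows from narrow ones by a gap in the widths. We then let the imaginary experiment borrow the narrow-row contents of the real run. A counting lemma shows that these contents have too few bits to be adapted to the many trees in the stream.

## 5 Evaluations

We compare the bounds in three regimes.

**High confidence.** Suppose $\phi=2\epsilon$, $1/\epsilon\ge L^8$, $\delta\ge n^{-O(1)}$ and $S\ge C/\epsilon$. Suppose also that either $L\ge\log S\,(\log\log S)^2$ or $S\ge(1/\epsilon)^{1+\Omega(1)}$. Theorems 1 and 2 show that the optimal update cost in $\Theta(S)$ words is
$$\Theta\big(1+\sqrt{L/\log S}\big).$$
For example, take $\delta=1/n$, $1/\epsilon=\log^8n$ and $S=\Theta(1/\epsilon)$. The optimum is $\Theta(\sqrt{\log n/\log\log n})$. *Topkapi* needs the square of this in any polylogarithmic space.

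**Linear memory.** Let $\delta=1/2$, $S=\Theta(1/\epsilon)$, and $2^{(\log\log n)^2}\le1/\epsilon\le n^{1/\log\log n}$. Put $\ell=\log\log\frac1\epsilon$. If $n<S^{4t}$, then already $t=\Omega(\ell)$. Otherwise Theorem 3 applies with $\log\Lambda=\Omega(\ell)$.

| Row sketch | Update cost |
|---|---|
| *Sluice* | $O(\ell)$ |
| Any row widths | $\Omega(\sqrt{\ell/\log\ell})$ |
| Equal-width rows, plus shared memory | $\Omega(\ell/\log\ell)$ |

**Constant update cost.** Suppose $\log\log n=o(\log S)$, $\log S=o(\log n)$ and $\epsilon S\ge C$. By Theorems 1 and 3, an $(\epsilon,\frac12)$-accurate row sketch with $\Theta(S)$ words and $t=O(1)$ exists if and only if $\log(\epsilon S)=\Omega(\log S)$.

The gap in the table remains open. Theorem 3 also leaves open polynomial-size universes and queries that scan the whole summary.

---

# Supplementary Material

We use two standard inequalities [10].

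**Fact (McDiarmid).** *If changing the $i$-th of several independent variables changes $Y$ by at most $c_i$, then $\Pr[Y>\mathbb EY+y]\le\exp(-2y^2/\sum c_i^2)$.*

**Fact (Azuma).** *If $\xi_1,\dots,\xi_m$ are martingale differences with $|\xi_i|\le c$, then $\Pr[|\sum\xi_i|>y]\le2\exp(-y^2/(2mc^2))$.*

## A Sluice: Theoretical Analysis

We take $C$ large enough that $\epsilon S\ge2^{32}$ and that the inequalities asserted for large $S$ hold. A *run* is a maximal sequence of updates to one summary with no merge in between. Let $z$ be the number of times the stash is decremented during a run.

**Theorem A.1.** *For every run of length $N$, $\Pr[z>\epsilon N]\le\delta/S$.*

**Proof:** Lemmas A.3 and A.4 below bound the probability by $I^3e^{-2S^{1/3}/9}+\delta S^{-100}$, where $I=\lceil\log S\rceil$. Since $\delta\ge2^{-S^{1/8}}$, this is at most $\delta/S$ for large $S$. ∎

*Phase* $i\ge0$ consists of the times in $(N/2^{i+1},N/2^i]$. Let $g_{j,i}(x)$ count the occurrences of $x$ that reach row $j$ by time $N/2^i$. Define
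$$u_{j,i}(x)=\min\left\{1,\frac{2^ig_{j,i}(x)}{\epsilon N}\right\},\qquad U_{j,i}=\sum_xu_{j,i}(x)\le\frac1\epsilon .$$
These quantities depend only on $h_1,\dots,h_{j-1}$, and they are nonincreasing in $j$. Put $\eta_j=\epsilon_j/(2\epsilon)$.

**Lemma A.2.** *If row $j$ passes on an occurrence of $x$ in phase $i$, then*
$$\sum_{y\ne x,\ h_j(y)=h_j(x)}u_{j,i}(y)\ge\eta_j .$$

**Proof:** At that time $\tau$, the cell holds another key with positive count, and $\texttt{cancel}+1>\epsilon_j\tau$. Each cancellation consumed occurrences of two distinct keys, at least one of which is not $x$. So more than $\epsilon_j\tau>\epsilon_jN/2^{i+1}$ occurrences of other keys have reached the cell. Rescale this count. Truncating the summands at $1$ preserves the bound, because $\eta_j\le1$. ∎

**Lemma A.3 (thinning).** *Except with probability $I^3e^{-2S^{1/3}/9}$, we have $U_{r+1,i}\le S^{5/6}$ for all $i<I$.*

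**Proof:** Let $e_j=(3/2)^{j-1}\log(\epsilon S)$. Then $e_j\ge16(j+1)$. Also $e_j<\frac16\log S$ for $j\le r$, and $e_{r+1}\ge\frac16\log S$. We show inductively that
$$U_{j,i}\le S2^{-e_j}\qquad\text{for all }i<(r+2-j)I.\tag{1}$$
This holds for $j=1$. Condition on $h_1,\dots,h_{j-1}$ satisfying (1), with $j\le r$, and fix $i$ in the stated range. Write $u=u_{j,i}$, let $W_x$ be the sum in Lemma A.2, and put
$$Y_{j,i}=\sum_xu(x)\min\{1,W_x/\eta_j\}.$$
This bounds the total $u$-weight of the keys passed on in phase $i$. Since $\eta_j=2^{-j-1}$,
$$\mathbb EY_{j,i}\le\frac{U_{j,i}^2}{\eta_jb_j}\le2\cdot4^jS2^{-2e_j}.$$

Consider adding a key $y$ to a cell. Its own term is at most $u(y)$. The term of another key $x$ grows only if $W_x<\eta_j$, and then by at most $u(x)u(y)/\eta_j$. If such an $x$ exists, the cell's previous weight is below $2$. So $Y_{j,i}$ grows by an amount between $0$ and $3u(y)/\eta_j$. Changing $h_j(y)$ therefore changes $Y_{j,i}$ by at most $3u(y)/\eta_j$.

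Since $\sum_y u(y)^2\le S$, McDiarmid's inequality bounds the excess over the mean by $S^{2/3}/\eta_j$, except with probability $e^{-2S^{1/3}/9}$. As $S^{-1/3}<2^{-2e_j}$, this gives
$$Y_{j,i}\le4^{j+1}S2^{-2e_j}.$$

Now let $l_0=\lceil2e_j\rceil\le I$ and $i<(r+1-j)I$. The function $\min\{1,\cdot\}$ is subadditive, so we may bound $U_{j+1,i}$ phase by phase. Phase $i+l$ contributes at most $Y_{j,i+l}$. All phases with $l\ge l_0$ together contribute at most $2^{-l_0}/\epsilon\le S2^{-2e_j}$. Hence
$$U_{j+1,i}\le(2e_j+2)4^{j+1}S2^{-2e_j}\le S2^{-3e_j/2},$$
using $4^{j+1}\le2^{e_j/8}$ and $2e_j+2\le2^{3e_j/8}$. This is (1) for $j+1$. We applied McDiarmid's inequality at most $r(r+1)I\le I^3$ times. ∎

**Lemma A.4 (isolation).** *Condition on $h_1,\dots,h_r$ satisfying the conclusion of Lemma A.3. Then $\Pr[z>\epsilon N]\le\delta S^{-100}$.*

**Proof:** Let $\psi=\sum_{i<I}u_{r+1,i}$, which has total weight at most $IS^{5/6}$. For an isolating row $j$, let $B_j$ be the set of keys whose cell contains other keys of total $\psi$-weight at least $1/(2s)$. These sets are independent. By Lemma A.2, every key that reaches the stash after time $N/2^I$ lies in $B=\bigcap_jB_j$.

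Fix a set $X$ of $s$ keys and an isolating row $j$. Expose the hashes of the keys outside $X$. Call a cell *crowded* if they give it weight at least $1/(2s)$. There are at most $2sIS^{5/6}$ crowded cells.

Next expose the keys of $X$ in order. Call a key *unlucky* if it lands in a crowded cell or in the cell of an earlier key of $X$. Given the past, this has probability at most $\beta=3s^2IS^{-1/6}$. For large $S$ we have $s\le S^{1/16}$, and hence $4\beta\le S^{-1/25}$.

If $X\subseteq B_j$, at least half of $X$ is unlucky. Indeed, a key that shares its cell with no other key of $X$ must be in a crowded cell, and in any other cell all but the first key are unlucky. Thus
$$\Pr[X\subseteq B_j]\le2^s\beta^{s/2}\le S^{-s/50},\qquad\Pr[X\subseteq B]\le S^{-s^2/50}.$$

Write $u=u_{r+1,0}$. Following [12], consider $E=\sum_{X\subseteq B,\,|X|=s}\prod_{x\in X}u(x)$. Suppose $\sum_{x\in B}u(x)\ge s$. Since $u\le1$, summing over ordered tuples gives $s!E\ge s(s-1)\cdots1$, so $E\ge1$. By Markov's inequality,
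$$\Pr\Big[\sum_{x\in B}u(x)\ge s\Big]\le S^{s-s^2/50}\le S^{-s^2/100}\le\delta S^{-100}.$$

Finally, suppose that $\sum_{x\in B}u(x)<s$ and $z>\epsilon N$. Each stash decrement discards one occurrence of each of $s+1$ distinct keys. Therefore
$$(s+1)z\le\frac N{2^I}+\sum_{x\in B}\min\{z,g_{r+1,0}(x)\}\le\epsilon N+z\sum_{x\in B}u(x)<(s+1)z,$$
a contradiction. ∎

**Proof of Theorem 1:** The space is $O(S)$ and the update cost is $O(r+s)$, as claimed. Stored counts never exceed true counts.

Fix a schedule whose runs have lengths $N_1,N_2,\dots$ summing to $N$, and stash decrement counts $z_1,z_2,\dots$. A key loses occurrences in three ways.

- In run $i$, row $j$ cancels at most $\epsilon_jN_i$ of them. The total is at most $2\epsilon N$.
- A merge that subtracts $v$ removes at most $v$ from the key and at least $(k+1)v$ from all keys together. The total over all merges is therefore at most $N/(k+1)\le\epsilon N$.
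- The stashes remove at most $\sum z_i\le\epsilon N+\sum_{i:\,z_i>\epsilon N_i}N_i$.

By Theorem A.1, the last sum has expectation at most $\delta N/S\le\delta\epsilon N$. It exceeds $\epsilon N$ with probability at most $\delta$. Otherwise every key loses at most $5\epsilon N$. Replacing $\epsilon$ by $\epsilon/5$ finishes the proof. ∎

## B The Cost of Confidence: Theoretical Analysis

**Proof of Theorem 2:** Let $a=\lceil4(tw+1)/\log n\rceil=O(t)$. We may assume that $a<1/\phi$ and $S^t\le\sqrt n$, since otherwise the bound holds. Then $a\le n^{1/4}$ for large $n$. Use a stream of $a$ independent uniform keys. The only correct output is the set of keys that occur.

Fix the seed. Some set $K$ of at least $n/S^t\ge\sqrt n$ keys has all its updates confined to the same $t$ words. Streams in $K^a$ lead to at most $2^{tw}$ memory states, and each state is correct for at most $a^a$ streams. Moreover,
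$$2^{tw}a^a\le\tfrac12n^{a/2}\le\tfrac12|K|^a.$$
So the failure probability is at least $\frac12S^{-ta}$ for every seed. This gives $L=O(t^2\log S)$.

If $\delta\ge n^{-O(1)}$, then $t=\Omega(\log n/\log S)$ and $t\ge1$ together imply $t=\Omega(\sqrt{L/\log S})$. ∎

## C The Cost of Small Memory: Theoretical Analysis

Put $R=\lfloor32\kappa t\rfloor+1$ and $D=(t+1)^{R+1}$. Theorem 3 follows from the next statement by taking logarithms. Throughout, $o(1)$ refers to $n\to\infty$.

**Theorem C.1.** *Suppose $\epsilon S\ge1$, $n\ge S^{4t}$ and $4(12D)^{g+1}\le\Lambda$. Then there is a length $m$ such that, on $m$ independent uniform keys, the row sketch errs on some key with probability $1-o(1)$.*

We set up the notation, deduce the theorem from three lemmas, and then prove the lemmas.

**Wide and narrow rows.** The hypothesis implies $t,R\le D\le\log S\le\log n$. Let $G_0=(\epsilon S\log n)^4$ and $G_{l+1}=G_l^{12D}$. Then $G_{g+1}\le S$. One of the $g+1$ disjoint intervals $(S/G_{l+1},S/G_l)$, for $0\le l\le g$, contains no row width. For that $l$, put
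$$G=G_l\ge\log^4n,\qquad Q=S/G^{12D}\ge1,\qquad m=R\lfloor S/(RG^2)\rfloor .$$
Every row is either *wide*, with $b_j\ge S/G$, or *narrow*, with $b_j\le Q$. The joint content of all narrow rows is the *narrow state*. It has at most $twQ$ bits.

We have $S/(2G^2)\le m\le S/G^2$ and $\epsilon m<1/2$. Say that a key is *accepted* if its estimate exceeds $1/2$. An accurate sketch accepts exactly the keys in the stream.

**The seed and the stream.** A *class* is the set of keys with a given address vector. There are at most $S^t\le n^{1/4}$ classes. By pairwise independence and Chebyshev's inequality, all classes have at least $\sqrt n$ keys with probability $1-o(1)$.

Let $\mu$ choose a uniform class and then a uniform key in it, with any convention for empty classes. The same variance bound shows that the expected total variation distance between $\mu$ and the uniform law is $O(n^{-3/8})$. Since $m\le n^{1/4}$, replacing the uniform stream by independent keys $X_1,\dots,X_m\sim\mu$ changes the error probability by $o(1)$.

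Fix a seed for which all classes have at least $\sqrt n$ keys. Let $\sigma_\tau$ be the narrow state just before update $\tau$, and let $\sigma_{m+1}$ be the final one. Split $[m]$ into $R$ consecutive intervals $T_1,\dots,T_R$ of equal length.

**Patterns.** A *pattern* is a bipartite tree of *nodes*, which represent updates, and *slots*, which represent wide cells. Each node has a round in $[R]$ and is adjacent to one slot of every wide row. For $i\in[R]$, define $F_i$ as follows.

- The root is a node of round $i$. Each of its slots is adjacent to one further node of every round other than $i$.
- Consider a non-root node of round $q$. Each of its slots, except the one leading to the root, is adjacent to one further node of every round less than $q$.

If $n_q$ counts the nodes below a slot with rounds $1,\dots,q$, then $n_0=0$ and $n_q\le tn_{q-1}+1$. Hence $F_i$ has at most $D$ nodes.

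A law $\nu_i$ assigns keys $\mathbf x=(x_v)$ to the nodes. Give each slot an independent uniform address in its row. Give each node independent uniform addresses in the narrow rows, and then a uniform key from the resulting class. Let $p$ be the density of $\nu_i$ relative to independent keys from $\mu$.

The marginal density on any subset of the nodes has a simple form. It is a product over the slots adjacent to that subset. A row-$j$ slot adjacent to $e$ of the chosen nodes contributes $b_j^{e-1}$ if their row-$j$ addresses agree, and zero otherwise. Suppose the subset has $a$ nodes, which form $c$ components when joined through shared slots. Because the pattern is a tree, the exponents $e-1$ sum to $a-c$. So the density is at most $S^{a-c}$.

**Evaluating a pattern.** Suppose we are given keys $\mathbf x$, and a vector $\boldsymbol\sigma$ consisting of one narrow state per node and one final narrow state. Initialize each slot with the initial content of its address. Process the nodes in order of round. Each node runs its key's update on its slots and on a private copy of its narrow state, which is then discarded.

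Finally, query every key in the root's class, using the root's slots and the final narrow state. The root *succeeds* if its key is accepted and at most $m$ keys of its class are accepted. Let $\chi(\mathbf x,\boldsymbol\sigma)$ indicate that it does not succeed. Set $\chi=0$ where $p=0$.

**Placing a pattern.** Let $F_i$ have $d$ nodes. A *placement* $\boldsymbol\tau$ assigns them distinct times, with a node of round $q$ receiving a time in $T_q$. Let $X_{\boldsymbol\tau}$ be the stream keys at these times. Let $\sigma_{\boldsymbol\tau}$ be the narrow states at these times, together with $\sigma_{m+1}$.

A placement with $p(X_{\boldsymbol\tau})>0$ is *clean* if distinct slots correspond to distinct cells and no other update in the stream touches those cells. Otherwise it is *dirty*. Define
$$Z_i^{\rm ideal}=\Big(\frac Rm\Big)^d\sum_{\boldsymbol\tau}\mathbb E_{\mathbf x\sim\nu_i}\chi(\mathbf x,\sigma_{\boldsymbol\tau}),\qquad
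Z_i^{\rm real}=\Big(\frac Rm\Big)^d\sum_{\boldsymbol\tau}p(X_{\boldsymbol\tau})\,\chi(X_{\boldsymbol\tau},\sigma_{\boldsymbol\tau}),$$
$$Z_i^{\rm dirty}=\Big(\frac Rm\Big)^d\sum_{\boldsymbol\tau\text{ dirty}}p(X_{\boldsymbol\tau}).$$

**Proof of Theorem C.1:** By the three lemmas below, with probability $1-o(1)$ some $i$ has $Z_i^{\rm real}\ge1/2$ and $Z_i^{\rm dirty}<1/4$. So some clean placement has $\chi=1$.

For a clean placement, induction over rounds shows that the real wide cells evolve exactly as the slots do in the evaluation. Thus the real sketch either rejects a stream key or accepts more than $m$ keys. Both are errors. ∎

**Lemma C.2 (overloading).** *For every stream, some $i$ has $Z_i^{\rm ideal}\ge5/8$.*

**Proof:** Fix $\sigma_1,\dots,\sigma_{m+1}$ and a large integer $M$. Create $M$ slots for each wide row, with independent uniform addresses. In each of the $R$ rounds, create $M$ nodes. Match them to the slots of each wide row by an independent uniform bijection.

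Give every node uniform narrow addresses and a uniform key from its class. A node of round $q$ also receives the narrow state $\sigma_\tau$ for an independent uniform $\tau\in T_q$. Process all rounds as in the evaluation above. Define success for every node, using the final contents of its slots and $\sigma_{m+1}$.

Condition on everything except the choice of keys within their classes. The final slot contents have at most $Mtw$ bits. For any fixed value of these contents, the nodes succeed independently, each with probability at most $m/\sqrt n\le n^{-1/4}$. A union bound over contents and sets of nodes shows that at least a quarter of the nodes succeed with probability at most
$$2^{Mtw}\,2^{RM}\,n^{-RM/16}.$$
Since $R>32\kappa t$, this tends to zero as $M\to\infty$, provided $\log n\ge32$.

Now explore the updates that determine the final contents of the slots of a node of round $i$. These are all the nodes on its slots and then, recursively, the earlier nodes on the slots of each node found. The exploration has a bounded number of steps. As $M\to\infty$, with probability tending to one it closes no cycle and yields exactly $F_i$, with keys distributed as $\nu_i$.

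It follows that the success probability of the root of $F_i$, averaged over $i$, is at most $1/4$. Some $i$ therefore has failure probability at least $3/4$. Discarding time assignments with a repeated time loses at most $D^2R/m=o(1)$. ∎

**Lemma C.3 (counting).** *With probability $1-o(1)$, $|Z_i^{\rm real}-Z_i^{\rm ideal}|\le1/8$ for all $i$.*

**Proof:** Let $\Delta=\lceil\log S\rceil$. A wide cell receives at most $1/G$ updates in expectation. So the probability that any wide cell receives more than $\Delta$ updates is at most $SG^{-\Delta}=o(1)$.

Fix $i$ and one of the at most $D!$ orders of its nodes. Number the nodes $1,\dots,d$ in this order, and consider only placements with $\tau_1<\dots<\tau_d$. Let $p_a$ be the marginal density of the first $a$ keys, and put
$$\gamma_a(x_1,\dots,x_a;\boldsymbol\sigma)=p_a(x_1,\dots,x_a)\;\mathbb E_{\nu_i}[\chi(\mathbf x,\boldsymbol\sigma)\mid x_1,\dots,x_a].$$
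Then $\gamma_d=p\chi$, $\gamma_0=\mathbb E_{\nu_i}\chi$, and $0\le\gamma_a\le p_a$. Averaging $\gamma_a$ over $x_a\sim\mu$ gives $\gamma_{a-1}$. We pass from $\gamma_d$ to $\gamma_0$ one node at a time.

Fix $a$ and the later times $\tau_{a+1},\dots,\tau_d$. Also fix arbitrary values for the narrow states of the later nodes and for the final narrow state. For each permitted time $\tau=\tau_a$, let
$$\xi_\tau=\sum_{\tau_1,\dots,\tau_{a-1}}\Big[\gamma_a(X_{\tau_1},\dots,X_{\tau_{a-1}},X_\tau;\boldsymbol\sigma)-\gamma_{a-1}(X_{\tau_1},\dots,X_{\tau_{a-1}};\boldsymbol\sigma)\Big].$$
The sum is over permitted earlier times. The vector $\boldsymbol\sigma$ consists of the real states $\sigma_{\tau_1},\dots,\sigma_{\tau_a}$ followed by the fixed values. These real states are determined by $X_1,\dots,X_{\tau-1}$, so the $\xi_\tau$ are martingale differences.

Redefine $\xi_\tau=0$ if some wide cell has received more than $\Delta$ updates before time $\tau$. This preserves the martingale property. With probability $1-o(1)$, it changes none of our sequences.

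To bound $\xi_\tau$, suppose the first $a$ nodes form $c$ components. Given any value of $X_\tau$, at most $m^{c-1}\Delta^{a-c}$ choices of earlier times make $p_a$ nonzero. Indeed, there are at most $m$ choices for one node in each component not containing node $a$. There are then at most $\Delta$ choices for each remaining node, since it shares a cell with a node already chosen. As $p_a\le S^{a-c}$,
$$|\xi_\tau|\le m^{a-1}(\Delta S/m)^{a-c}\le m^{a-1}G^{3D}.$$
Azuma's inequality gives
$$\Pr\Big[\Big|\sum_\tau\xi_\tau\Big|>G^{-2D}m^a\Big]\le2\exp\Big(-\frac m{2G^{10D}}\Big)\le2\exp(-G^2Q/4).$$

The number of choices of pattern, order, index $a$, later times and fixed narrow states is at most
$$R\cdot D!\cdot D\cdot m^D\cdot2^{(D+1)twQ}=2^{O(Q\log^3n)}\le2^{GQ}.$$
So with probability $1-o(1)$ the deviation bound holds for all choices. In particular, it holds for the narrow states that actually occur.

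Sum over the at most $m^{d-a}$ choices of later times, telescope over $a$, and sum over the orders. This yields
$$|Z_i^{\rm real}-Z_i^{\rm ideal}|\le R^D\cdot D!\cdot D\cdot G^{-2D}\le G^{-D}\le1/8.\qquad∎$$

**Lemma C.4 (interference).** *With probability $1-o(1)$, $Z_i^{\rm dirty}<1/4$ for all $i$.*

**Proof:** Fix a placement. Weighting the stream distribution by $p(X_{\boldsymbol\tau})$ gives the placed keys the law $\nu_i$, and leaves the other keys independent with law $\mu$.

The pattern has at most $tD$ slots. Each is hit by another update with probability at most $mG/S\le1/G$. The probability that two slots in the same row receive the same address is at most $tD^2G/S\le tD/G$. Hence $\mathbb EZ_i^{\rm dirty}\le2tD/G$.

By Markov's inequality and a union bound over $i$, the conclusion fails with probability at most $8RtD/G\le8/\log n$. ∎
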